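\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\sc Proof.}}{\hfill$\Box$\par\medbreak}

\newcommand{\clW}{{\cal W}}
\newcommand{\BBE}{{\mathbb E}}
\newcommand{\IND}{{\mathbb I}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\navg}{n^*_{\rm avg}}
\newcommand{\nmax}{n^*_{\rm max}}
\newcommand{\iu}{{\rm i}}

\title{The Sharp Constant in the Sample Complexity of Channel Coding\\
for Cutoff Rates up to One Fifth of a Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity $n^*(\clW,\epsilon)$ of a channel $\clW$ is the number
of channel uses needed to send one of $1/\epsilon$ messages with error
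probability at most $\epsilon$. Viaud and Kontoyiannis bounded it in terms of
the cutoff rate, leaving an asymptotic gap of a factor of two. We close this
gap for every discrete memoryless channel whose cutoff rate is positive and at
most one fifth of a bit. With $L=\log(1/\epsilon)\geq2$, we show that
$$n^*(\clW,\epsilon)=
\frac{L+O(\sqrt{L}\log L)}{\max_{1/2\leq\alpha<1}(1-\alpha)C_\alpha(\clW)},$$
where $C_\alpha(\clW)$ is the Augustin--Csisz\'ar capacity of order $\alpha$.
The implied constant is absolute, and no symmetry, positivity or bound on the
alphabet sizes is assumed. For the same channels we determine the Chernoff
rate and the leading term of the sample complexity at general target rates.
The main step is a nonasymptotic converse for these channels that matches the
random coding exponent at all rates from half the cutoff rate upwards,
including rates below the critical rate. Some restriction on the channel is
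necessary: the formula fails for a noiseless bit, and a formula valid for all
channels would determine every zero-error capacity.
\end{abstract}

\section{Introduction}

\subsection{Channels and codes}

Let $\clW=\{W^n\}$ be a discrete memoryless channel (DMC) with finite input
alphabet $A$, finite output alphabet $B$, transition probabilities $W(y|x)$
and capacity $C(\clW)$. A code of blocklength $n$ and size $M$ has codewords
$x^n(1),\ldots,x^n(M)\in A^n$ and a decoder. We write $P_e(i)$ for its error
probability when message $i$ is sent, and $P_e$ for the average of the
$P_e(i)$. The least $P_e$ among codes with $M\geq e^{nR}$ is denoted by
$\epsilon^*(n,R)$, and the {\em reliability function} is
$E^*(R):=\limsup_n-\frac1n\log\epsilon^*(n,R)$. Logarithms are natural and
rates are in nats.

Gallager's function and the random coding exponent are
$$E_0(\rho):=\max_P\Big[-\log\sum_{y}\Big(\sum_{x}P(x)
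W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big],\qquad
E_r(R):=\max_{0\leq\rho\leq1}[E_0(\rho)-\rho R].$$
The Augustin--Csisz\'ar capacity of order $\alpha=1/(1+\rho)$ equals
$C_\alpha(\clW)=E_0(\rho)/\rho$. In particular, $C_{1/2}(\clW)=E_0(1)$ is the
{\em cutoff rate}.

\subsection{Sample complexity}

For $\epsilon\in(0,1)$, let $\navg(\clW,\epsilon)$ be the least blocklength of
a code with $M\geq1/\epsilon$ and $P_e\leq\epsilon$. Requiring
$\max_iP_e(i)\leq\epsilon$ instead defines $\nmax(\clW,\epsilon)$. These
quantities were introduced by Viaud and Kontoyiannis~\cite{VK}. With
$L:=\log(1/\epsilon)$, their main theorem~\cite[Theorem~4.1]{VK} says that
every DMC with positive cutoff rate satisfies
\begin{equation}
\frac{L-\log4}{C_{1/2}(\clW)}\leq\navg(\clW,\epsilon)
\leq\frac{2L}{C_{1/2}(\clW)}+1.
\label{eq:VK}
\end{equation}
When the zero-error capacity vanishes, they also show that the upper limit of
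$L/\navg(\clW,\epsilon)$ as $\epsilon\downarrow0$ is the {\em Chernoff rate}
$R_*$, the solution of $E^*(R_*)=R_*$, and that
\begin{equation}
\sup_{1/2<\alpha<1}(1-\alpha)C_\alpha(\clW)\leq R_*
\leq\sup_{0<\alpha<1}(1-\alpha)C_\alpha(\clW).
\label{eq:VKchernoff}
\end{equation}
They obtain convergence under the assumption that the upper limit defining
$E^*(R_*)$ is a limit~\cite[Theorem~4.2]{VK}.

\subsection{Error exponents below the critical rate}

The obstacle to closing the gap in~\eqref{eq:VK} is that $R_*$ can lie below
the critical rate, where the sphere packing and random coding exponents differ.
This happens even for arbitrarily noisy binary erasure channels.

The classical converse in that range is the straight-line bound of Shannon,
Gallager and Berlekamp~\cite{SGB}. For general DMCs it was improved by
Somekh-Baruch~\cite{SB}; see also~\cite{BD}. Exact results are known for
special models. Building on work of Litsyn~\cite{Litsyn}, Barg and
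McGregor~\cite{BM} and Burnashev~\cite{Burnashev} showed that $E^*=E_r$ on an
interval below the critical rate of the binary symmetric channel (BSC), and
\cite{BM} treats the Gaussian channel as well. These theorems already identify
$R_*$ for the BSC, over a wider range of noise levels than ours. Reliability
functions are also known in very noisy and wideband
limits~\cite{Gallager65,Gallager87} and for the Poisson channel~\cite{Wyner},
but such limits do not give the exponent of a fixed DMC. We know of no earlier
result that determines $R_*$ for all channels with cutoff rate below some
positive constant.

\subsection{Outline of main results}

Set $c_0:=\frac15\log2$, which is one fifth of a bit, and
\begin{equation}
\Chat(\clW):=\max_{0\leq\rho\leq1}\frac{E_0(\rho)}{1+\rho}
=\max_{1/2\leq\alpha<1}(1-\alpha)C_\alpha(\clW).
\label{eq:Chat}
\end{equation}
This number lies between $\frac12C_{1/2}(\clW)$ and $C_{1/2}(\clW)$. Our main
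result, Theorem~\ref{thm:main}, provides an absolute constant $K$ such that
\begin{equation}
\frac{L-K\sqrt{L+2}\,\log(L+2)}{\Chat(\clW)}
\leq\navg(\clW,\epsilon)\leq\frac{L}{\Chat(\clW)}+1
\label{eq:main}
\end{equation}
for all $\epsilon\in(0,1)$ and all DMCs with $0<C_{1/2}(\clW)\leq c_0$. The
ratio of the two sides tends to one as $\epsilon\downarrow0$, uniformly over
these channels. By~\eqref{eq:VK}, the channels with larger cutoff rate all have
$\navg(\clW,\epsilon)\leq10\log_2(1/\epsilon)+1$.

For the channels covered by~\eqref{eq:main}, Section~\ref{sec:sc} also shows
that $L/\navg(\clW,\epsilon)$ converges, that the lower bound
in~\eqref{eq:VKchernoff} is an equality, and that the upper bound
of~\cite{VK} for general target rates is asymptotically sharp. It ends by
explaining why the restriction on the cutoff rate cannot simply be dropped.

The upper bound in~\eqref{eq:main} is ordinary random coding. The new part is
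the converse of Section~\ref{sec:error}: if $0<C_{1/2}(\clW)\leq c_0$ and
$R\geq\frac12C_{1/2}(\clW)$, then
$$\epsilon^*(n,R)\geq\exp\big\{-nE_r(R)-K\sqrt N\log N\big\},
\qquad N:=nC_{1/2}(\clW)+2.$$
As the cutoff rate $c$ tends to zero, the range on which we prove $E^*=E_r$
extends down to rates of order $c^2\log^{3/2}(1/c)$.

After the preliminaries in Section~\ref{sec:prelim}, the core of the argument
is given in Section~\ref{sec:densities}. It has three ingredients.

First, randomized rounding transfers the linear programming method for binary
codes to the Bhattacharyya coefficients of any channel with cutoff rate below
one bit. The binary test function is a version of the one behind the first
bound of McEliece, Rodemich, Rumsey and Welch~\cite{MRRW}, in the spectral form
of~\cite{FT,NS}. Its use for the BSC is due to~\cite{Litsyn,BM,Burnashev}.

Second, a positive semidefinite multiplier selects pairs of codewords whose
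pairwise error probability is close to their Bhattacharyya coefficient. This
does the job of Berlekamp's zero-rate argument~\cite{SGB} and of Koml\'os's
lemma~\cite{Komlos,BD}, while retaining the number of pairs on the exponential
scale.

Third, an entropy inequality, applied one coordinate at a time as in area
theorems~\cite{AKB}, passes from pairwise errors to the error probability.

In Section~\ref{sec:error} these are combined with variants of Augustin's
sphere packing argument~\cite{Augustin,Nakiboglu} and of the straight-line
argument of~\cite{SGB}.

\section{Preliminaries for DMCs}
\label{sec:prelim}

\subsection{Error exponents and R\'enyi centers}

The function $E_0$ is continuous and nondecreasing, $E_0(0)=0$, and $E_r(R)>0$
exactly when $R<C(\clW)$. Replacing $W$ by the product channel $W^j$ multiplies
$E_0$ by $j$. These facts and the next proposition are
classical~\cite{Gallager65,GallagerBook}.

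\begin{proposition}[Random coding]
\label{prop:rc}
For every DMC, every $n\geq1$ and every $0<R<C(\clW)$, we have
$\epsilon^*(n,R)\leq e^{-nE_r(R)}$.
\end{proposition}

For $\rho\geq0$, $s=1/(1+\rho)$ and a probability mass function (p.m.f.)\ $Q$
on $B$, put
$$e_x(\rho,Q):=-\frac1s\log\sum_{y:\,Q(y)>0}W(y|x)^sQ(y)^{1-s}
=-\log\big\|W(\cdot|x)/Q\big\|_{L^s(Q)}.$$
This is nondecreasing in $\rho$, and convex in $Q$ when $\rho>0$. We use the
radius formula of~\cite{Csiszar}; see also~\cite[Theorem~5.6.5]{GallagerBook}.

\begin{proposition}[Centers]
\label{prop:center}
For $\rho>0$, we have $E_0(\rho)=\min_Q\max_xe_x(\rho,Q)$.
\end{proposition}

A minimizing $Q$ is called a {\em center} for $\rho$.

\subsection{A threshold rate}

For $0<c<\log2$, define
$$\kappa:=e^c-1,\qquad\tau:=\frac{1-\sqrt{1-\kappa^2}}2,\qquad
\chi=\chi(c):=-\tau\log\tau-(1-\tau)\log(1-\tau).$$
Note that $c<\kappa<1$. Call $(\lambda,\mu)\in(0,1]^2$ {\em admissible} if,
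for all $a,J\geq0$,
\begin{equation}
(a-1)^2+a^2J\geq\lambda\,(a\log a-a+1+aJ)-\mu\,(a^2e^J-2a+1).
\label{eq:adm}
\end{equation}
An admissible pair defines the threshold rate
\begin{equation}
R_1(c):=\frac\kappa\lambda\Big(\frac\chi c+\mu+\frac{\lambda^2c}8\Big).
\label{eq:R1}
\end{equation}
The following lemma is proved in Appendix~\ref{app:adm}.

\begin{lemma}[Admissible pairs]
\label{lem:adm}
\mbox{}
\begin{itemize}
\item[$(i)$] The pair $(2/3,1/20)$ is admissible, and it gives
$R_1(c)\leq0.493\,c$ for all $0<c\leq c_0$.
\item[$(ii)$] The pair $(\lambda,e^{-1/\lambda^2})$ is admissible for every
$0<\lambda\leq1/4$.
\end{itemize}
\end{lemma}

\noindent
{\bf N.B.} We write $\ell_n:=\sqrt n\log n$. In Section~\ref{sec:densities},
in the proof of Theorem~\ref{thm:error} and in Appendix~\ref{app:cube}, all
implied constants, and the meaning of ``$n$ large,'' depend on $c$ only. They
are uniform over compact subsets of $(0,\log2)$.

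\section{Properties of product densities}
\label{sec:densities}

Fix $c\in(0,\log2)$, an admissible pair $(\lambda,\mu)$, a large integer $n$
and an integer $1\leq k\leq n$. Let $Q$ be a strictly positive p.m.f.\ on a
finite set. Unless indicated otherwise, $\BBE$ is expectation under $Q$ or its
powers. Put $b:=2n$, and call a function $g$ {\em regular} if
$$\BBE g=1,\qquad\BBE g^2\leq e^c,\qquad
g\mbox{ takes values in }\{0\}\cup[1/b,b].$$
By Jensen's inequality, $I(g):=\BBE[g\log g]$ then lies in $[0,c]$. If
$g,g'\geq0$ satisfy the first two conditions, then
\begin{equation}
\BBE\min\{g,g'\}^2\geq\big(1-\tfrac12\BBE|g-g'|\big)^2\geq(1-\sqrt\kappa)^2.
\label{eq:overlap}
\end{equation}
We also use the inequality between the geometric and logarithmic means,
\begin{equation}
uv\log^2(u/v)\leq(u-v)^2,\qquad u,v>0.
\label{eq:logmean}
\end{equation}

A {\em family} of size $M\geq2$ is a list of functions
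$g_i(y)=\prod_{t=1}^kg_{it}(y_t)$, $1\leq i\leq M$, with regular factors.
Repetitions are allowed. Let $d(y)$ be the smallest index maximizing $g_i(y)$,
and set
$$\Psi(y):=\sum_{i\neq d(y)}g_i(y),\qquad
\gamma_i:=\BBE\big[g_i^2\,\IND\{d\neq i\}\big],\qquad
\Gamma:=\sum_i\gamma_i=\BBE\Big[\sum_ig_i^2-\max_ig_i^2\Big].$$
In our application $g_i^2$ plays the role of the likelihood of message $i$.
Thus $\Gamma$ measures the decoding error, while $\BBE\Psi^2$ dominates a sum
of pairwise errors.

\subsection{Pairwise errors}

We expand functions on $\{-1,1\}^k$ as
$F(\sigma)=\sum_S\widehat F(S)\prod_{t\in S}\sigma_t$. The next lemma is proved
in Appendix~\ref{app:cube}.

\begin{lemma}[Test functions]
\label{lem:cube}
There are functions $F_0\geq0$ and $F$ on $\{-1,1\}^k$ such that:
\begin{itemize}
\item[$(i)$] $F_0$ and $F-F_0$ have nonnegative Fourier coefficients, and
$\widehat F_0(\emptyset)\geq n^{-2}$;
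\item[$(ii)$] $F\leq(n+1)F_0\leq e^{k\chi+O(\sqrt n)}$;
\item[$(iii)$] $F(\sigma)\leq e^{O(\sqrt n)}\prod_t(1+\kappa\sigma_t)$ for all
$\sigma$.
\end{itemize}
\end{lemma}

\begin{proposition}[Sum of pairwise errors]
\label{prop:pairs}
There is a positive constant $K_1=O(1)$ such that every family with
$\log M\geq k\chi+K_1\ell_n$ satisfies $\BBE\Psi^2\geq M^2e^{-O(\ell_n)}$.
\end{proposition}

\begin{proof}
We repeatedly use Schur's theorem that entrywise products, and hence entrywise
exponentials, of positive semidefinite (p.s.d.)\ matrices are p.s.d.

\smallskip
{\em Step 1: Rounding.}
Let $u_{it}:=g_{it}-1$ and $G_t(i,j):=\BBE[u_{it}u_{jt}]$. Each matrix $G_t$ is
p.s.d., its entries lie in $[-\kappa,\kappa]$, and
$$Z_{ij}:=\BBE[g_ig_j]=\prod_t\big(1+G_t(i,j)\big).$$
Given $(i,j)$, draw independent signs $\sigma_t$ with means $G_t(i,j)/\kappa$.
Let $U_{ij}\geq0$ and $T_{ij}$ be the expected values of $F_0(\sigma)$ and
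$F(\sigma)$. Thus
$$U_{ij}=\sum_S\widehat F_0(S)\prod_{t\in S}\frac{G_t(i,j)}{\kappa},$$
and similarly for $T_{ij}$. By Lemma~\ref{lem:cube}, both $U$ and $T-U$ are
p.s.d., and
\begin{equation}
\sum_{i,j}U_{ij}\geq\frac{M^2}{n^2},\qquad
T_{ij}\leq(n+1)U_{ij}\leq e^{k\chi+O(\sqrt n)},\qquad
T_{ij}\leq e^{O(\sqrt n)}Z_{ij}.
\label{eq:TU}
\end{equation}

\smallskip
{\em Step 2: A Gram representation of the imbalance.}
Under the product p.m.f.\ $V_{ij}:=g_ig_jQ^k/Z_{ij}$, the mean of
$\log(g_i/g_j)$ is
$$\Delta_{ij}:=\sum_t
\frac{\BBE[(g_{it}\log g_{it})\,g_{jt}]-\BBE[g_{it}\,(g_{jt}\log g_{jt})]}
{1+G_t(i,j)}.$$
In the direct sum of the spaces $L^2(Q)^{\otimes(m+1)}$ over $1\leq t\leq k$
and $m\geq0$, define
$$p_i:=\frac1{\sqrt{\log b}}\bigoplus_{t,m}(-1)^m(g_{it}\log g_{it})
\otimes u_{it}^{\otimes m},\qquad
p_i':=\sqrt{\log b}\,\bigoplus_{t,m}g_{it}\otimes u_{it}^{\otimes m}.$$
Since $|g_{it}\log g_{it}|\leq g_{it}\log b$ and $\|u_{it}\|^2\leq\kappa<1$,
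$$\|p_i\|^2+\|p_i'\|^2\leq D:=2n\,\frac{1+\kappa}{1-\kappa}\log b.$$
Expanding $1/(1+G_t(i,j))$ in a geometric series gives
$\Delta_{ij}=\langle p_i,p_j'\rangle-\langle p_i',p_j\rangle$. Let
$S_{ij}:=\langle p_i,p_j\rangle+\langle p_i',p_j'\rangle$. Then
$S\pm\iu\Delta$ are the Gram matrices of the complex vectors
$p_i\pm\iu p_i'$. Hence they are p.s.d., and $|S_{ij}|,|\Delta_{ij}|\leq D$.

\smallskip
{\em Step 3: Selecting balanced pairs.}
Let $r:=\lceil\sqrt n\rceil$, $q:=\lceil\log n\rceil$, and
$$w(\theta):=\Big|\frac1r\sum_{l=0}^{r-1}e^{\iu l\theta}\Big|^{2q}
=\sum_{|l|<rq}w_le^{\iu l\theta}.$$
The sequence $(w_l)$ is the autocorrelation of a p.m.f. So
$0\leq w_l\leq w_0$ and $\sum_lw_l=1$, whence $w_0\geq1/(2rq)$. Also
$0\leq w\leq1$, and $w(\theta)\leq(\pi/(r|\theta|))^{2q}$ for $|\theta|\leq1$.
Call $(i,j)$ {\em balanced} if $|\Delta_{ij}|\leq e\pi D/r$, a bound which is
$O(\ell_n)$. All other pairs have $w(\Delta_{ij}/D)\leq n^{-2}$.

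For $|l|<rq$, the matrix $rqS+\iu l\Delta$ is a nonnegative combination of
$S\pm\iu\Delta$, and is therefore p.s.d. Put
$H_{ij}:=\exp(rqS_{ij}/D)\in[e^{-rq},e^{rq}]$. Then
$$\sum_{i,j}T_{ij}H_{ij}\,w(\Delta_{ij}/D)
=\sum_lw_l\sum_{i,j}T_{ij}\,e^{(rqS_{ij}+\iu l\Delta_{ij})/D}
\geq w_0\sum_{i,j}U_{ij}H_{ij},$$
because every inner sum is nonnegative and $T-U$ is p.s.d. By~\eqref{eq:TU},
unbalanced pairs contribute at most $(n+1)n^{-2}\sum U_{ij}H_{ij}$ to the
left side. For large $n$ this is less than half of the right side. Consequently,
$$\sum_{(i,j)\ {\rm balanced}}\max\{T_{ij},0\}
\geq\frac{w_0}2e^{-2rq}\,\frac{M^2}{n^2}=M^2e^{-O(\ell_n)}.$$
The terms with $i=j$ add up to at most
$Me^{k\chi+O(\sqrt n)}\leq M^2e^{-K_1\ell_n+O(\sqrt n)}$. Choose $K_1$ so that
this is at most half of the last bound. Then~\eqref{eq:TU} yields
\begin{equation}
\sum_{i\neq j,\ (i,j)\ {\rm balanced}}Z_{ij}\geq M^2e^{-O(\ell_n)}.
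\label{eq:balanced}
\end{equation}

\smallskip
{\em Step 4: Conclusion.}
By~\eqref{eq:logmean}, the variance of $\log(g_i/g_j)$ under $V_{ij}$ is at most
$\sum_t\BBE(g_{it}-g_{jt})^2/(1-\kappa)=O(n)$. For a balanced pair, Jensen's
inequality therefore gives
$$\BBE\min\{g_i,g_j\}^2=Z_{ij}\,\BBE_{V_{ij}}\big[e^{-|\log(g_i/g_j)|}\big]
\geq Z_{ij}e^{-O(\ell_n)}.$$
Finally, if $a_1\geq\cdots\geq a_M\geq0$, then
$$\sum_{i\neq j}\min\{a_i,a_j\}^2=2\sum_{j\geq2}(j-1)a_j^2
\leq2\Big(\sum_{j\geq2}a_j\Big)^2.$$
Hence $2\Psi^2\geq\sum_{i\neq j}\min\{g_i,g_j\}^2$, and the result follows
from~\eqref{eq:balanced}.
\end{proof}

\subsection{From pairwise errors to decoding errors}

The quantity $\BBE\Psi^2$ can be much larger than $\Gamma$, but only if many
indices typically compete at the same output. We show that this situation also
forces a large error. We begin with the single-letter estimate behind
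definition~\eqref{eq:adm}.

\begin{lemma}
\label{lem:single}
Let $P$ be a p.m.f.\ indexing regular functions $f_i$, and let
$\bar f:=\sum_iP(i)f_i$. Let $J:=\sum_iP(i)(f_i/\bar f)\log(f_i/\bar f)$, with
$J:=0$ where $\bar f=0$. Then $0\leq\BBE[\bar f^2J]\leq\kappa$, and
$$\log\BBE\bar f^2+\frac{\BBE[\bar f^2J]}{\BBE\bar f^2}
\geq\frac{\lambda c}\kappa\sum_iP(i)I(f_i)-\mu c.$$
\end{lemma}

\begin{proof}
Jensen's inequality gives $J\geq0$ and $\bar f^2e^J\leq\sum_iP(i)f_i^2$. Hence
$$0\leq v:=\BBE\big[(\bar f-1)^2+\bar f^2J\big]
\leq\BBE\big[\bar f^2e^J-2\bar f+1\big]\leq\kappa.$$
Take $a=\bar f$ in~\eqref{eq:adm} and integrate. Since
$\bar f\log\bar f+\bar fJ=\sum_iP(i)f_i\log f_i$, we obtain
$v\geq\lambda\sum_iP(i)I(f_i)-\mu\kappa$. Using the concavity of the logarithm
twice,
$$\log\BBE\bar f^2+\frac{\BBE[\bar f^2J]}{\BBE\bar f^2}
\geq\log\big(\BBE\bar f^2+\BBE[\bar f^2J]\big)=\log(1+v)\geq\frac c\kappa\,v,$$
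which proves the lemma.
\end{proof}

\begin{proposition}[Many competitors]
\label{prop:entropy}
Suppose that a family satisfies
\begin{equation}
\sum_{t=1}^kI(g_{it})\geq kR_1(c)-\ell_n\qquad\mbox{for every }i,
\label{eq:info}
\end{equation}
and that $\Gamma\leq n^{-12}\,\BBE\Psi^2$. Then
$\max_i\gamma_i\geq e^{k\chi-\ell_n-O(1)}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:overlap}, $\BBE\Psi^2>0$. Let $(X,Y)$ have the joint p.m.f.
$$\Pi(i,y):=Q^k(y)\,g_i(y)\,\IND\{d(y)\neq i\}\,\Psi(y)\big/\BBE\Psi^2.$$
Since $d(Y)\neq X$ almost surely, Jensen's inequality gives
$$\log\max_i\gamma_i\geq\BBE_\Pi\log\frac{Q^k(Y)g_X(Y)^2}{\Pi(Y|X)}.$$
Write $y_{-t}$ for $y$ with coordinate $t$ omitted. Conditioning reduces
entropy, so $H(Y|X)\geq\sum_tH(Y_t|X,Y_{-t})$. It follows that
\begin{equation}
\log\max_i\gamma_i\geq\sum_t\BBE_\Pi\Theta_t(Y_{-t}),\qquad
\Theta_t(y_{-t}):=\sum_{i,z}\pi(i,z)\log\frac{Q(z)g_{it}(z)^2\pi_X(i)}{\pi(i,z)},
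\label{eq:han}
\end{equation}
where $\pi$ is the law of $(X,Y_t)$ given $Y_{-t}=y_{-t}$, and $\pi_X$ is its
first marginal.

Fix $t$ and a value $y_{-t}$ of positive probability. Put
$h_i:=\prod_{u\neq t}g_{iu}(y_u)$, and let $i_0\neq i_1$ index the largest and
second largest of these numbers. Then $h_{i_1}>0$, since otherwise $\Psi$ would
vanish for every $y_t$. Define
$$h:=\sum_i\min\{h_i,h_{i_1}\},\qquad P(i):=\frac{\min\{h_i,h_{i_1}\}}h,\qquad
\delta:=\frac{h_{i_1}}h=\max_iP(i).$$
Indices with $P(i)=0$ play no role below. For the others, with $y$ obtained by
setting $y_t=z$, let
$$r_i(z):=\frac{h_i}{hP(i)}\,g_{it}(z)\,\IND\{d(y)\neq i\},\qquad
\bar r(z):=\sum_iP(i)r_i(z)=\frac{\Psi(y)}h.$$
These functions have two properties:
\begin{itemize}
\item[$(a)$] $r_i(z)=g_{it}(z)$ unless $i\in\{i_0,d(y)\}$, a set of $P$-mass at
most $2\delta$.
\item[$(b)$] If $r_i(z)>0$, then $1/b\leq g_{it}(z)\leq r_i(z)\leq b$.
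\end{itemize}
Only the bound $r_{i_0}(z)\leq b$ needs an explanation: if $d(y)\neq i_0$, then
$h_{i_0}g_{i_0t}(z)\leq g_{d(y)}(y)\leq h_{i_1}b$.

We have $\pi(i,z)=P(i)Q(z)r_i(z)\bar r(z)/\BBE\bar r^2$, and therefore
\begin{equation}
\Theta_t=D(\pi_X\|P)+\log\BBE\bar r^2+\frac1{\BBE\bar r^2}\,
\BBE\Big[\bar r\sum_iP(i)r_i\log\frac{g_{it}^2}{r_i}-\bar r^2\log\bar r\Big],
\label{eq:theta}
\end{equation}
where $D(\cdot\|\cdot)$ is relative entropy. We distinguish two cases.

\smallskip
{\em Case 1: $\delta\leq n^{-4}$.}
Let $\bar f$ and $J$ be as in Lemma~\ref{lem:single}, for $f_i=g_{it}$. By
$(a)$ and $(b)$, both $\bar r$ and $\bar f$ lie in $[0,b]$, and
$$|\bar r-\bar f|\leq2\delta b,\qquad
\Big|\sum_iP(i)\Big(r_i\log\frac{g_{it}^2}{r_i}-g_{it}\log g_{it}\Big)\Big|
\leq8\delta b\log b.$$
So $\BBE\bar r^2$ and the last expectation in~\eqref{eq:theta} differ from
$\BBE\bar f^2\geq1$ and $\BBE[\bar f^2J]\in[0,\kappa]$, respectively, by
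$O(\delta b^2\log b)=O(1/n)$. Lemma~\ref{lem:single} now gives
$$\Theta_t\geq D(\pi_X\|P)+\frac{\lambda c}\kappa\sum_iP(i)I(g_{it})-\mu c-O(1/n).$$
Let $\theta$ be the total variation distance between $\pi_X$ and $P$. Replacing
$P$ by $\pi_X$ changes the second term by at most $\lambda c\,\theta$, because
$I\in[0,c]$ and $c<\kappa$. By Pinsker's inequality,
$D(\pi_X\|P)-\lambda c\,\theta\geq2\theta^2-\lambda c\,\theta\geq-\lambda^2c^2/8$.
In view of~\eqref{eq:R1},
\begin{equation}
\Theta_t\geq\chi+\frac{\lambda c}\kappa
\Big(\sum_i\pi_X(i)I(g_{it})-R_1(c)\Big)-O(1/n).
\label{eq:local}
\end{equation}

\smallskip
{\em Case 2: $\delta>n^{-4}$.}
At least one of $i_0,i_1$ differs from $d(y)$, so
$\bar r\geq\delta\min\{g_{i_0t},g_{i_1t}\}$. By~\eqref{eq:overlap},
$\BBE\bar r^2\geq n^{-8}(1-\sqrt\kappa)^2$. Together with $(b)$
and~\eqref{eq:theta}, this gives
$\Theta_t\geq\log\BBE\bar r^2-4\log b\geq-O(\log n)$. The main term
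in~\eqref{eq:local} is at most $c$, so~\eqref{eq:local} holds with $O(\log n)$
in place of $O(1/n)$.

This case is rare. Indeed, averaging over $y_t\sim Q$ only,
$$\BBE_{y_t}\Psi^2\leq h^2b^2,\qquad
\BBE_{y_t}\Big[\sum_ig_i^2-\max_ig_i^2\Big]\geq h^2n^{-8}(1-\sqrt\kappa)^2.$$
Averaging over the $y_{-t}$ that fall in Case~2 shows that their
$\Pi$-probability is at most $O(n^{10})\,\Gamma/\BBE\Psi^2=O(n^{-2})$.

\smallskip
Combining the two cases,
$$\BBE_\Pi\Theta_t\geq\chi+\frac{\lambda c}{\kappa}
\big(\BBE_\Pi I(g_{Xt})-R_1(c)\big)-O(1/n).$$
Sum over $t$, and use~\eqref{eq:info}, \eqref{eq:han} and
$\lambda c/\kappa\leq1$.
\end{proof}

\begin{theorem}[Decoding error of a family]
\label{thm:family}
If a family satisfies~\eqref{eq:info} and $\log M\geq k\chi+(K_1+1)\ell_n$, then
$\Gamma\geq e^{2k\chi-O(\ell_n)}$.
\end{theorem}

\begin{proof}
Keep, in their original order, the $\lceil M/2\rceil$ members with the smallest
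$\gamma_i$, and use primes for this subfamily. Removing competitors can only
shrink the events $\{d\neq i\}$. Hence $\Gamma'\leq\Gamma$, and
$\gamma_i'\leq\gamma_i\leq2\Gamma/M$ for each member kept.

If $\Gamma'>n^{-12}\BBE(\Psi')^2$, Proposition~\ref{prop:pairs} gives
$\Gamma\geq M^2e^{-O(\ell_n)}$. Otherwise, Proposition~\ref{prop:entropy} gives
$\Gamma\geq Me^{k\chi-O(\ell_n)}$. Either bound suffices, as $M\geq e^{k\chi}$.
\end{proof}

\section{New error probability bounds}
\label{sec:error}

\subsection{A converse at the random coding exponent}

\begin{theorem}[Converse above the threshold rate]
\label{thm:error}
Let $\clW$ be a DMC with cutoff rate $c\in(0,\log2)$, and define $R_1(c)$ using
any admissible pair. For all $R\geq R_1(c)$ and $n\geq2$,
$$\epsilon^*(n,R)\geq\exp\big\{-nE_r(R)-K_c\sqrt n\log n\big\}.$$
The constant $K_c$ depends on $c$ only, and is bounded on compact subsets of
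$(0,\log2)$.
\end{theorem}

\begin{proof}
Consider a code of size $M\geq e^{nR}$. We may assume that the decoder is a
deterministic maximum likelihood decoder, with regions $D_1,\ldots,D_M$. Then
\begin{equation}
MP_e=\sum_{y^n}\Big[\sum_iW^n(y^n|x^n(i))-\max_iW^n(y^n|x^n(i))\Big].
\label{eq:ML}
\end{equation}
On nonnegative vectors, the map $(a_i)\mapsto\sum_ia_i-\max_ia_i$ is
homogeneous, nondecreasing in each coordinate, and superadditive over disjoint
sets of indices.

Let $Q_*$ be a center for $\rho=1$. On its support, let $f_x$ be
$\sqrt{W(\cdot|x)/Q_*}$ divided by its mean under $Q_*$. By
Proposition~\ref{prop:center} this mean is at least $e^{-c/2}$, so
\begin{equation}
\BBE_{Q_*}f_x=1,\qquad\BBE_{Q_*}f_x^2\leq e^c,\qquad
W(\cdot|x)\geq e^{-c}f_x^2Q_*.
\label{eq:f}
\end{equation}
By~\eqref{eq:overlap}, we have
$\sum_y\min\{W(y|x),W(y|x')\}\geq\eta:=e^{-c}(1-\sqrt\kappa)^2$ for all
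$x,x'$. Thus $P_e(i)+P_e(j)\geq\eta^n$ for $i\neq j$, and every code with
$M\geq2$ has
\begin{equation}
P_e\geq\eta^n/2.
\label{eq:crude}
\end{equation}
We may therefore assume that $n$ is large.

\smallskip
{\em Step 1: A path of output distributions.}
Let $\rho_j:=\frac jn\min\{1,1/R\}$ for $0\leq j\leq n$, and $\rho_{n+1}:=1$.
For $j\geq1$ let $Q_j$ be a center for $\rho_j$, with $Q_{n+1}=Q_*$. We define a
continuous path of pairs $(\rho,Q)$ starting at $(1,Q_*)$. For
$j=n,n-1,\ldots,0$ in turn, lower $\rho$ from $\rho_{j+1}$ to $\rho_j$ with
$Q=Q_{j+1}$ fixed. Then, if $j\geq1$, move $Q$ linearly from $Q_{j+1}$ to $Q_j$
with $\rho=\rho_j$ fixed. Everywhere on the path, and for all $x$,
\begin{equation}
e_x(\rho,Q)\leq c,\qquad e_x(\rho,Q)-\rho R\leq E_r(R)+1/n.
\label{eq:path}
\end{equation}
Indeed, on a leg of the first kind, $e_x(\rho,Q)\leq E_0(\rho_{j+1})\leq c$, and
either $(\rho_{j+1}-\rho)R\leq1/n$ or $\rho R\geq1>c$. On a leg of the second
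kind,~\eqref{eq:path} follows from its validity at the endpoints, by convexity.

For $1\leq j\leq n$ and $0\leq l\leq n$, let $Q_{j,l}$ be the average of the
product p.m.f.s on $B^n$ with $l$ factors $Q_j$ and $n-l$ factors $Q_{j+1}$. The
measure $\bar Q:=\sum_{j,l}Q_{j,l}$ has mass $n(n+1)$. Expanding the product
shows that $Q^n\leq\bar Q$ for every $Q$ on the path.

Call message $i$ {\em good} if $P_e(i)\leq4P_e$ and
$\bar Q(D_i)\leq4n(n+1)/M$. By Markov's inequality, at least $M/2$ messages are
good. With $\Lambda:=nR-\log(16n(n+1))$, each of them satisfies
\begin{equation}
e^\Lambda Q^n(D_i)\leq1/4\qquad\mbox{for every $Q$ on the path}.
\label{eq:good}
\end{equation}

\smallskip
{\em Step 2: Sphere packing.}
Fix a good message $i$ with codeword $x^n$. At a point $(\rho,Q)$ of the path,
let $s=1/(1+\rho)$, and let $V$ be the product p.m.f.\ whose $t$th factor is
proportional to $W(\cdot|x_t)^sQ^{1-s}$ on the support of $Q$. Let $m$ and
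$\sigma^2$ be the mean and variance of $\xi:=\log(V/Q^n)$ under $V$. Both are
continuous along the path. This is because supports are fixed on legs of the
first kind, while on the other legs $s<1$, and
$u^{1-s}\log^2u\to0$ as $u\downarrow0$. On the support of $V$,
\begin{equation}
\log\frac{W^n(\cdot|x^n)}V=\rho\,\xi-\sum_te_{x_t}(\rho,Q).
\label{eq:tilt}
\end{equation}

We claim that $\rho^2\sigma^2\leq3n$. Up to a constant, $\rho\,\xi$ is a sum of
$n$ independent terms of the form $(1-s)z$, where $z=\log(W/Q)$ and
$W=W(\cdot|x_t)$. Use $W^sQ^{1-s}=We^{-(1-s)z}$ when $z>0$, and
$W^sQ^{1-s}=Qe^{-s|z|}$ when $z\leq0$. Since $1-s\leq s$ and
$u^2e^{-u}\leq4e^{-2}$ for $u\geq0$, we get
$\sum_yW^sQ^{1-s}(1-s)^2z^2\leq8e^{-2}$. The normalizing constant of each
factor of $V$ is at least $e^{-c}>1/2$ by~\eqref{eq:path}, and $16e^{-2}<3$.
This proves the claim.

Suppose that $m+2\sigma\leq\Lambda$ at the start of the path. By continuity,
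there is then a point at which either $m+2\sigma=\Lambda$, or $\rho=0$ and
$m+2\sigma\leq\Lambda$. At that point, let
${\cal T}:=\{|\xi-m|\leq2\sigma\}$. Chebyshev's inequality gives
$V({\cal T})\geq3/4$, and~\eqref{eq:good} gives $V({\cal T}\cap D_i)\leq1/4$.
Hence, by~\eqref{eq:tilt} and~\eqref{eq:path},
$$4P_e\geq P_e(i)\geq\frac12\exp\Big\{\rho\Lambda-4\rho\sigma
-\sum_te_{x_t}(\rho,Q)\Big\}\geq e^{-nE_r(R)-O(\sqrt n)},$$
and the theorem holds.

From now on we may assume that $m+2\sigma>\Lambda$ at $(1,Q_*)$ for every good
message. At that point the factors of $V$ are $f_{x_t}Q_*$. Writing $\BBE$ for
expectation under $Q_*$ and its powers, every good codeword thus satisfies
\begin{equation}
\sum_t\BBE[f_{x_t}\log f_{x_t}]\geq nR-O(\sqrt n).
\label{eq:subcritical}
\end{equation}
Each summand is at most $c$, so $R\leq1$.

\smallskip
{\em Step 3: Truncation.}
Let $\tilde f_x:=f_x\IND\{1/n\leq f_x\leq n\}$ and
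$g_x:=\tilde f_x/\BBE\tilde f_x$. By~\eqref{eq:f},
$1-3/n\leq\BBE\tilde f_x\leq1$. So $g_x$ is regular with
$c_n:=c+7/n$ in place of $c$, and
\begin{equation}
W(\cdot|x)\geq e^{-c_n}g_x^2Q_*.
\label{eq:minorize}
\end{equation}
Moreover,
$$I(g_x)\geq(\BBE\tilde f_x)I(g_x)\geq\BBE[\tilde f_x\log\tilde f_x]
\geq\BBE[f_x\log f_x]-\frac{2\log n}n.$$
By~\eqref{eq:subcritical}, every good codeword has
$\sum_tI(g_{x_t})\geq nR-O(\sqrt n)$. We will apply
Section~\ref{sec:densities} with the parameter $c_n$. Note that
$\chi_n:=\chi(c_n)=\chi+O(1/n)$, and that
$R_1(c_n)=(1+O(1/n))R_1(c)\leq R+O(1/n)$.

\smallskip
{\em Step 4: Splitting the block.}
Given a good codeword, subtract from the numbers $I(g_{x_t})$ their mean, and
rotate the coordinates cyclically so that they end at a position where the
partial sums are largest. Every terminal segment then has average at least the
mean. So, for all $k$,
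\begin{equation}
\sum_{t>n-k}I(g_{x_t})\geq kR-O(\sqrt n)\geq kR_1(c_n)-\ell_n.
\label{eq:tail}
\end{equation}
Let $\varphi(k):=k\chi_n+\sum_{t\leq n-k}I(g_{x_t})$ and
$\Lambda':=nR-(K_1+2)\ell_n$. Then $\varphi(0)>\Lambda'$. Also
$\varphi(n)=n\chi_n<\Lambda'$, since $R\geq R_1(c)\geq\chi\kappa/c$ and
$\kappa>c$. Consecutive values of $\varphi$ differ by at most $1$, so
$|\varphi(k)-\Lambda'|\leq1$ for some $k\geq1$.

Choose a set ${\cal M}$ of at least $M/(2n^2)$ good messages sharing the same
rotation and the same $k$, and relabel the coordinates accordingly. For
$i\in{\cal M}$, factor $\prod_tg_{x_t(i)}(y_t)=g_i'(y')g_i''(y'')$, where $y'$
consists of the first $n-k$ coordinates and $y''$ of the last $k$. Put
$a:=\Lambda'-k\chi_n$.

Under $g_i'Q_*^{n-k}$, the mean of $\log g_i'$ is within $1$ of $a$, and its
variance is at most $n$ by~\eqref{eq:logmean}. The event
$\{|\log g_i'-a|\leq3\sqrt n\}$ therefore has probability at least $3/4$ under
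this law, and at least $\frac34e^{-a-3\sqrt n}$ under $Q_*^{n-k}$. Let
${\cal L}(y')$ be the set of $i\in{\cal M}$ for which it occurs, and let
$M_0:=\lceil e^{k\chi_n+(K_1+1)\ell_n}\rceil$. Then
$$\BBE|{\cal L}|\geq\frac{3M}{8n^2}\,e^{-a-3\sqrt n}\geq2M_0Me^{-nR},
\qquad\mbox{and so}\qquad
\BBE\big\lfloor|{\cal L}|/M_0\big\rfloor\geq Me^{-nR}.$$

For each $y'$, choose $\lfloor|{\cal L}(y')|/M_0\rfloor$ disjoint subsets of
${\cal L}(y')$ of size $M_0$. By~\eqref{eq:tail}, Theorem~\ref{thm:family}
applies to the functions $g_i''$ in each subset. Using~\eqref{eq:ML}, the
properties listed after it, and~\eqref{eq:minorize}, we obtain
$$MP_e\geq e^{-nc_n}\,e^{2a-6\sqrt n}\;
\BBE\big\lfloor|{\cal L}|/M_0\big\rfloor\;e^{2k\chi_n-O(\ell_n)}
\geq Me^{-n(c-R)-O(\ell_n)}.$$
Since $c-R\leq E_r(R)$, the proof is complete.
\end{proof}

\subsection{Channels with small cutoff rate}

Grouping channel uses makes the constant independent of the cutoff rate.

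\begin{corollary}[Uniform converse]
\label{cor:uniform}
There is an absolute constant $K$ such that, for every DMC with cutoff rate
$c\in(0,c_0]$, all $R\geq c/2$ and all $n\geq1$,
$$\epsilon^*(n,R)\geq\exp\big\{-nE_r(R)-K\sqrt N\log N\big\},\qquad N:=nc+2.$$
\end{corollary}

\begin{proof}
Let $j:=\lfloor c_0/c\rfloor$ and $n':=\lceil n/j\rceil$. The channel $W^j$ has
cutoff rate $c'=jc\in[c_0/2,c_0]$, and $nc\leq n'c'\leq nc+c_0$. In particular,
$n'\leq2N/c_0$. Padding all codewords with a fixed letter turns a code of
blocklength $n$ for $W$ into a code of blocklength $n'$ for $W^j$, with the same
size and error probability.

If $nc<10$, then $n'$ is bounded, and~\eqref{eq:crude} for $W^j$ suffices.
Otherwise $n'\geq2$ and, by Lemma~\ref{lem:adm}$(i)$,
$$\frac{nR}{n'}\geq\frac{nc}{2(nc+c_0)}\,c'\geq0.493\,c'\geq R_1(c').$$
So Theorem~\ref{thm:error} applies to $W^j$ at rate $nR/n'$. The leading term in
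the resulting exponent is
$\max_{0\leq\rho\leq1}[n'jE_0(\rho)-\rho nR]\leq nE_r(R)+c_0$.
\end{proof}

\begin{corollary}[Reliability function]
\label{cor:reliability}
Let $\clW$ be a DMC with cutoff rate $c\in(0,c_0]$. Then
$-\frac1n\log\epsilon^*(n,R)\to E_r(R)$ for $0.493\,c\leq R<C(\clW)$. As
$c\downarrow0$, the lower endpoint can be replaced by
$(\frac12+o(1))\,c^2\log^{3/2}(1/c)$, where the $o(1)$ term depends on $c$ only.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:rc}, Theorem~\ref{thm:error} and
Lemma~\ref{lem:adm}. For the second statement, take
$\lambda=(\log(1/c))^{-1/2}$ and $\mu=c$, and note that $\kappa\sim c$ and
$\chi\sim\frac12c^2\log(1/c)$.
\end{proof}

The power $c^2$ cannot be improved. For the BSC, the expurgated
exponent~\cite{Gallager65} exceeds $E_r(R)$ at all rates below a threshold
asymptotic to $c^2/2$.

\section{Sample complexity of DMCs}
\label{sec:sc}

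\subsection{Nonasymptotic bounds}

\begin{theorem}[Sharp sample complexity]
\label{thm:main}
There is an absolute constant $K$ such that, for every DMC with
$0<C_{1/2}(\clW)\leq\frac15\log2$ and every $\epsilon\in(0,1)$, with
$L=\log(1/\epsilon)$,
\begin{align*}
\frac{L-K\sqrt{L+2}\,\log(L+2)}{\Chat(\clW)}
&\;\leq\;\navg(\clW,\epsilon)\;\leq\;\frac L{\Chat(\clW)}+1,\\
\frac{L-K\sqrt{L+2}\,\log(L+2)}{\Chat(\clW)}
&\;\leq\;\nmax(\clW,\epsilon)\;\leq\;\frac{L+\log2}{\Chat(\clW)}+1.
\end{align*}
\end{theorem}

\begin{proof}
Write $c=C_{1/2}(\clW)$ and $\Chat=\Chat(\clW)$. By~\eqref{eq:Chat},
$E_0(\rho)-\rho\Chat\leq\Chat$ on $[0,1]$, with equality for some $\rho$. Thus
$E_r(\Chat)=\Chat\geq c/2$. Proposition~\ref{prop:rc}, with $R=\Chat$ and
$n=\lceil L/\Chat\rceil$, gives the upper bound on $\navg$.

For the lower bound, let $n=\navg(\clW,\epsilon)$. There is nothing to prove if
$n\Chat\geq L$. Otherwise $nc\leq2L$, and a code achieving $\navg$ has at least
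$e^{n\Chat}$ codewords. Corollary~\ref{cor:uniform} with $R=\Chat$ then gives
$$L\leq-\log\epsilon^*(n,\Chat)\leq n\Chat+K\sqrt{2L+2}\,\log(2L+2).$$
This is the required bound, after enlarging $K$.

The bounds on $\nmax$ follow from
$\navg(\clW,\epsilon)\leq\nmax(\clW,\epsilon)\leq\navg(\clW,\epsilon/2)$, which
is obtained by discarding the worse half of the
codewords~\cite[Proposition~3.1]{VK}.
\end{proof}

\noindent
{\bf Remarks.}
\begin{enumerate}
\item {\em The cutoff rate does not determine the constant.}
The $q$-ary erasure channel with erasure probability $1-\delta$ has
$E_0(\rho)=-\log(1-\delta+\delta q^{-\rho})$. The theorem covers it for every
$q\geq2$ when $0<\delta\leq1/8$. As $q\to\infty$, $\Chat/C_{1/2}\to1$. For $q=2$ we
have $E_0'(1)>\frac12E_0(1)$, and concavity of $E_0$ gives
$\Chat=\frac12C_{1/2}$. So both constants in~\eqref{eq:VK} are best possible
even within our class, and a sharp result needs a different functional. For
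$q=2$, the rate $\Chat$ is strictly below the critical rate $E_0'(1)$.

\item {\em The constant $K$.}
We have not evaluated $K$. The new lower bound is intended for small
$\epsilon$, and for moderate $\epsilon$ the one in~\eqref{eq:VK} can be better.
The upper bounds in the theorem hold for every DMC with positive cutoff rate,
and the bound on $\navg$ is never worse than the one in~\eqref{eq:VK}.
\end{enumerate}

\subsection{The actual communication rate}

The actual rate of~\cite{VK} is
$R_{\rm act}(\epsilon):=L/\navg(\clW,\epsilon)$. Theorem~\ref{thm:main} gives
its limit, and Corollary~\ref{cor:reliability} gives
$E^*(\Chat)=E_r(\Chat)=\Chat$. We obtain the following.

\begin{corollary}[Chernoff rate]
For every DMC with $0<C_{1/2}(\clW)\leq c_0$,
$$\lim_{\epsilon\downarrow0}R_{\rm act}(\epsilon)=R_*=\Chat(\clW).$$
The relative error is $O(\log L/\sqrt L)$, uniformly over these channels.
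\end{corollary}

\subsection{More general target rates}

For $0<\beta<C(\clW)$, the asymmetric sample complexity
$\navg(\clW,\epsilon;\beta)$ is the least $n$ for which some code has
$M\geq e^{n\beta}/\epsilon$ and $P_e\leq\epsilon$. Define
$$\Chat_\beta:=\max_{0\leq\rho\leq1}\frac{E_0(\rho)-\rho\beta}{1+\rho}
=\max_{1/2\leq\alpha<1}(1-\alpha)\big(C_\alpha(\clW)-\beta\big)>0.$$
The upper bound below is~\cite[Theorem~4.3]{VK}. That paper leaves open the
problems of finding accurate two-sided bounds and the limiting rate.

\begin{theorem}[Asymmetric sample complexity]
Let $\clW$ be a DMC with cutoff rate $c\in(0,c_0]$. For all $0<\beta<C(\clW)$
and $\epsilon\in(0,1)$,
$$\frac{L-K\sqrt{N_\beta}\log N_\beta}{\Chat_\beta}
\leq\navg(\clW,\epsilon;\beta)\leq\frac L{\Chat_\beta}+1,
\qquad N_\beta:=\frac{cL}{\Chat_\beta}+2,$$
where $K$ is an absolute constant. In particular, the actual rate
$\beta+L/\navg(\clW,\epsilon;\beta)$ tends to $\beta+\Chat_\beta$ as
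$\epsilon\downarrow0$.
\end{theorem}

\begin{proof}
The rate $R:=\beta+\Chat_\beta$ satisfies $E_r(R)=\Chat_\beta$ and
$R\geq\beta+(c-\beta)/2\geq c/2$. Proposition~\ref{prop:rc} gives the upper
bound. If $n=\navg(\clW,\epsilon;\beta)$ is less than $L/\Chat_\beta$, then a
code achieving it has $M\geq e^{nR}$, and $nc+2\leq N_\beta$. The lower bound
then follows from Corollary~\ref{cor:uniform}.
\end{proof}

\subsection{Larger cutoff rates}

The noiseless binary channel has cutoff rate $\log2$ and
$\Chat=\frac12\log2$, while $\navg=\lceil L/\log2\rceil$. Hence $c_0$ cannot be
replaced by one bit in Theorem~\ref{thm:main}. We do not know the best
threshold. With no restriction at all, finding the leading constant includes
Shannon's zero-error problem.

\begin{proposition}[Zero-error capacity]
Let $\clW$ be a DMC with zero-error capacity $C_{\rm ZE}$ and smallest positive
transition probability $p$. Let $\clW'$ be its product with a noiseless channel
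on $q\geq2/p$ letters. Then $L/\navg(\clW',\epsilon)\to C_{\rm ZE}+\log q$ as
$\epsilon\downarrow0$.
\end{proposition}

\begin{proof}
The zero-error capacity of $\clW'$ is $C':=C_{\rm ZE}+\log q$, so zero-error
codes give $\navg(\clW',\epsilon)\leq(1+o(1))L/C'$.

Conversely, suppose that $M\geq e^L>2e^{nC'}$. Take a maximal collection of
disjoint pairs of codewords such that the two words of each pair can produce a
common output. The remaining codewords form a zero-error code, so there are at
most $e^{nC'}<M/2$ of them, and there are more than $M/4$ pairs. Each pair has
$P_e(i)+P_e(j)\geq p^n$. Thus $P_e\geq p^n/4\geq q^{-n}/2>e^{-L}$. It follows that
$\navg(\clW',\epsilon)\geq(L-\log2)/C'$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:adm}}
\label{app:adm}

If $a\geq\lambda$, then~\eqref{eq:adm} follows from $a^2J\geq\lambda aJ$,
$0\leq a\log a-a+1\leq(a-1)^2$ and $a^2e^J-2a+1\geq0$. It is clear for $a=0$.
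For $0<a<\lambda$, put $x:=\lambda-a$ and $d:=ae^J$. The left side
of~\eqref{eq:adm} minus the right side equals
$$(1-a)(1-a-\lambda)-a^2\log a+\mu(1-2a)+a(\mu d-x\log d).$$
Minimizing over $d>0$ shows that this is at least
$$f(a):=(1-a)(1-a-\lambda)-a^2\log a+\mu(1-2a)+ax\big(1-\log(x/\mu)\big).$$
It suffices to show that $f(a)\geq0$.

Part~$(ii)$. The first term of $f$ is at least $3/8$, and the next two are
nonnegative. The last is at least $-ax/\lambda^2\geq-1/4$.

Part~$(i)$. Tangent bounds for the logarithm give
$$-\log a\geq1+\log2-2a\geq\tfrac53-2a,\qquad
1-\log(20x)\geq2-\log\tfrac{20}3-3x\geq-3x.$$
Substitute these into $f$, and write $a=\frac13+u$ and $x=\frac13-u$, where
$|u|<\frac13$. Expanding,
$$f(a)\geq\frac1{60}+\frac u{90}+\frac53u^2(1-3u)>0.$$

It remains to bound $R_1(c)$. Both $\kappa/c$ and $\tau$ increase with $c$. At
$c=c_0$ we have $\kappa=2^{1/5}-1$, so $\kappa/c\leq1.0727$ and
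$\tau\leq0.00556$ whenever $c\leq c_0$. Since $\chi\leq\tau\log(e/\tau)$ and
$\kappa=2\sqrt{\tau(1-\tau)}$,
$$\frac\chi\kappa\leq\frac{\sqrt\tau\,\log(e/\tau)}{2\sqrt{1-\tau}}\leq0.2316,$$
where we used that the middle expression increases on $(0,1/e)$. Hence
$\chi/c\leq0.2485$, and
$$\frac{R_1(c)}c=\frac32\cdot\frac\kappa c\Big(\frac\chi c+\frac1{20}+\frac c{18}\Big)
\leq1.5\times1.0727\times(0.2485+0.05+0.0078)<0.493.$$
This completes the proof. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:cube}}
\label{app:cube}

Let $u:=\sqrt{1-\tau}$ and $v:=\sqrt\tau$, so that $u^2+v^2=1$ and
$2uv=\kappa$. Let $w:=\lceil\sqrt n\rceil$ and
$r_0:=\lfloor(k+1)\tau\rfloor-1$. Put $\psi(r):=\sin(\pi(r-r_0)/w)$ for integers
$r_0<r<r_0+w$, and $\psi(r):=0$ otherwise. Define $\phi$ on $\{-1,1\}^k$ by
$$\widehat\phi(S):=\psi(|S|)\,u^{k-|S|}v^{|S|}\geq0.$$
Call $r\in\{0,\ldots,k\}$ {\em active} if $\psi(r)>0$. Every active $r$ equals
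$\tau k+O(\sqrt n)$.

Let $\Sigma(\sigma):=\sum_t\sigma_t$. For $|S|=r$,
$$\widehat{\Sigma\phi}(S)=u^{k-r}v^r
\Big[r\,\frac uv\,\psi(r-1)+(k-r)\,\frac vu\,\psi(r+1)\Big].$$
Let $m\geq0$ be the smallest of the numbers $ru/v$ and $(k-r)v/u$ over active
$r$. Then $m=\kappa k/2+O(\sqrt n)$. Set
$$x_0:=2m\cos(\pi/w)=\kappa k+O(\sqrt n).$$
For active $r$ we have $\psi(r-1)+\psi(r+1)=2\cos(\pi/w)\psi(r)$, and for the
others $\psi(r)=0$. Hence $(\Sigma-x_0)\phi$ has nonnegative Fourier
coefficients. We take
$$F_0:=\phi^2,\qquad F:=(\Sigma-x_0+1)\phi^2.$$

Part~$(i)$. Nonnegativity of Fourier coefficients is preserved by products,
which settles the claims about $F_0$ and $F-F_0$. Since $r_0+1$ is a mode of the
binomial distribution with parameters $(k,\tau)$,
$$\widehat F_0(\emptyset)=\sum_r\binom kr\tau^r(1-\tau)^{k-r}\psi(r)^2
\geq\frac{\sin^2(\pi/w)}{k+1}\geq n^{-2}.$$

Part~$(ii)$. The first inequality holds because $\Sigma\leq n$ and $x_0\geq0$.
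Every $S$ of active size has
$\tau^{|S|}(1-\tau)^{k-|S|}=e^{-k\chi+O(\sqrt n)}$, so there are at most
$e^{k\chi+O(\sqrt n)}$ such sets. As $\sum_S\widehat\phi(S)^2\leq1$, the
Cauchy--Schwarz inequality gives $\phi^2\leq e^{k\chi+O(\sqrt n)}$.

Part~$(iii)$. We may assume that $\Sigma(\sigma)>x_0-1$, since otherwise
$F(\sigma)\leq0$. The function $p(s):=\prod_t(1+s\kappa\sigma_t)$ is positive
and log-concave on $[-1,1]$, and
$$\frac{p'(1)}{p(1)}=\sum_t\frac{\kappa\sigma_t}{1+\kappa\sigma_t}
=\frac{\kappa(\Sigma-\kappa k)}{1-\kappa^2}\geq-O(\sqrt n).$$
Therefore $p(s)\leq e^{O(\sqrt n)}p(1)$ on $[-1,1]$.

Now $\phi(\sigma)=\sum_r\psi(r)a_r$, where $a_r$ is the coefficient of $z^r$ in
$\prod_t(u+vz\sigma_t)$. At $z=e^{\iu\theta}$, this polynomial has squared
modulus $p(\cos\theta)$. Cauchy's estimate gives
$a_r^2\leq\max_{|s|\leq1}p(s)$, and so
$\phi(\sigma)^2\leq w^2e^{O(\sqrt n)}p(1)$. Since $F\leq(n+1)\phi^2$, this
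proves~$(iii)$. \hfill$\Box$

\end{document}
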